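\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\X{\mathcal{X}}
\def\1{\mathbf{1}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{The Largest Gap between Classical and Informational Entropy for Translates of a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The classical entropy of a cover is the least entropy of a partition finer than this cover. In its informational counterpart a random code is charged only for its mutual information with the source. We prove that for the cover of $\R^n$ by all translates of an arbitrary convex body, the largest difference between the two over all sources of finite entropy is $\log n+O(1)$, uniformly in $n$ and in the body. The same holds for the R\'enyi entropy of each fixed order $\alpha\in(0,\infty)$. As an application, we show that under any coercive convex difference distortion, at any positive distortion level, every source in $\R^n$ has a quantizer whose entropy exceeds the rate-distortion function by at most $\log n+9$ nats. For the squared error this is sharp up to the additive constant.
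\end{abstract}

\textbf{Keywords: } entropy of a cover, $\e$-entropy, R\'enyi entropy, mixture of measures, vector quantization, slicing theorem

\section{Introduction}

Lossy compression replaces a data point by the name of a set which contains it. The sets that we are willing to accept form a cover $\Q$ of the data space. For a source with distribution $\mu$, the cost of the best code is the classical entropy
$$
H(\mu;\Q)=\inf\Big\{-\sum_{P\in\P}\mu(P)\log\mu(P) : \P \mbox{ is a partition finer than } \Q\Big\}.
$$
All logarithms in this paper are natural.

One may also divide the measure instead of the space, that is, assign to the data point $X$ a random set $Y\in\Q$ containing it. \'Smieja and Tabor (2012) showed that the least entropy of such a $Y$, called the weighted entropy, is again $H(\mu;\Q)$, and used this to estimate the entropy of a mixture of sources. \'Smieja (2013) extended the equality to a class of entropy functions which includes those of R\'enyi and Tsallis.

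Random codes do gain something when they are charged for the mutual information $I(X;Y)$ instead of the entropy of $Y$. The resulting infimum $I(\mu;\Q)$ goes back to Kolmogorov (1956), and we call it the informational entropy. It is the value of a convex optimization problem, and it is the quantity which rate-distortion theory computes. To use it in place of $H(\mu;\Q)$ one has to know how far apart the two can be. The same question arises for mean distortion, where the entropy of the best quantizer is compared with the rate-distortion function.

Three kinds of answers are known. The first depends on the rate. Posner and Rodemich (1971) proved a bound of the form $H\le I+\log(I+1)+O(1)$; see Li and El Gamal (2018) for mean distortion and Kostina (2026) for recent versions. The error term is unbounded when the accuracy of coding increases. The second kind is uniform in the source and the accuracy, but linear in the dimension. For the squared error in $\R^n$, the dithered quantizers of Ziv (1985) and Zamir and Feder (1992) lose at most $0.754$ bit per coordinate, and this guarantee tends to half a bit per coordinate for good lattices of high dimension.

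The third kind concerns special regimes. For a regular density and translates of a shrinking symmetric convex body, the limiting loss is at most one nat in every dimension (Posner and Rodemich 1969). For the squared error the corresponding high resolution loss is at most $\frac12\log n+O(1)$ (see Gray and Neuhoff 1998). For regular memoryless sources under mean distortion the coefficient of $\log n$ is also at most $\frac12$ (Zhang, Yang and Wei 1997; Fan 2026).

In this paper we find the worst case over all sources, up to an additive constant. Let $\Q_K$ be the family of all translates of a convex body $K\subset\R^n$. We prove (Theorem \ref{main}) that
$$
\log n-C\ \le\ \sup_\mu\big[H(\mu;\Q_K)-I(\mu;\Q_K)\big]\ \le\ \log n+7,
$$
where $C$ is an absolute constant and $\mu$ ranges over the sources of finite entropy. The shape of $K$ is therefore immaterial: a cube, which tiles the space, behaves like a ball. The same statement holds for the R\'enyi entropy of every order $\alpha\in(0,\infty)$, with constants depending only on $\alpha$.

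As an application, we show that under every convex distortion in the sense of Definition \ref{convdist}, at every positive distortion level, some quantizer is within $\log n+9$ of the rate-distortion function (Theorem \ref{quant}). The universal loss per coordinate thus tends to zero. Unlike dithered lattices, our quantizers depend on the source. For the distortions $\sum_j|x_j-y_j|^p$, $1\le p<\infty$, we construct sources which lose at least $\log n-C_p$ (Theorem \ref{quantsharp}). For the squared error, the leading term is twice that of the high resolution bound.

The upper estimates use the Poisson construction of Li and El Gamal (2018). Its cost is governed by the spread of the information density, an idea exploited for memoryless channels by Sriramu and Wagner (2024). We reduce this spread to $O(n)$ for an arbitrary source by an iteration borrowed from the theory of weights (Rubio de Francia 1984). The extremal sources are mixtures of measures which share one good random code. To find them for an arbitrary body we use the solution of Bourgain's slicing problem by Klartag and Lehec (2025).

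\section{Informational approach to the entropy of a cover}

In this section we define the two entropies and note the easy inequality between them. The data space $\X$ is a separable metric space, and $\mu$ is a Borel probability measure on it. A partition is a countable family of disjoint Borel sets whose union has full measure. We write $\P\prec\Q$ if every element of $\P$ is contained in an element of $\Q$.

Throughout the paper $\alpha\in(0,\infty)$ and
$$
r:=\frac{1-\alpha}{\alpha}\in(-1,\infty).
$$
The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on a parameter. Their values may change from line to line.

\begin{definition}
The entropy of order $\alpha\ne1$ of a partition $\P$ is
$$
h_\alpha(\mu;\P):=\frac1{1-\alpha}\log\sum_{P\in\P}\mu(P)^\alpha,
$$
and $h_1$ is the Shannon entropy. The \emph{classical entropy} of a cover $\Q$ is
$$
H_\alpha(\mu;\Q):=\inf\{h_\alpha(\mu;\P):\P\mbox{ is a partition and }\P\prec\Q\}.
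$$
\end{definition}

By \'Smieja (2013, Theorem 3.1), the weighted entropy of order $\alpha$ has the same value, so all our statements about $H_\alpha$ apply to it as well. They also translate to the Tsallis entropy, which is an increasing function of $h_\alpha$.

For a function $f\ge0$ we put
$$
\langle f\rangle_{\mu,r}:=\frac1r\log\int e^{rf}d\mu\quad(r\ne0),\qquad \langle f\rangle_{\mu,0}:=\int f\,d\mu .
$$
This mean is nondecreasing in $f$ and in $r$. If $\P=\{P_i\}$ and $i(x)$ is the index of the set containing $x$, then the inequalities of H\"older and Gibbs give the formula of Campbell (1965):
\begin{equation}\label{campbell}
h_\alpha(\mu;\P)=\inf\Big\{\langle-\log q_{i(\cdot)}\rangle_{\mu,r}: q_i\ge0,\ \sum_iq_i=1\Big\}.
\end{equation}
Here a point uses the weight of only one set. In the informational entropy it uses the total weight of all sets which contain it.

\begin{definition}
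Let $\Q=\{Q_y\}$ be a cover indexed by a measurable space, such that $\1_{Q_y}(x)$ is jointly measurable. For a probability measure $\nu$ on the indices let $Z_\nu(x):=\nu\{y:x\in Q_y\}$. The \emph{informational entropy} of $\Q$ is
$$
I_\alpha(\mu;\Q):=\inf_\nu\,\langle-\log Z_\nu\rangle_{\mu,r}.
$$
\end{definition}

For $\alpha=1$ this is the infimum of $I(X;Y)$ over all pairs such that $X$ has law $\mu$ and $X\in Q_Y$ almost surely. Indeed, $I(X;Y)$ is the minimum over $\nu$ of the mean divergence of the conditional law of $Y$ from $\nu$. Among the laws carried by $\{y:x\in Q_y\}$, the least divergence from $\nu$ is $-\log Z_\nu(x)$.

\begin{observation}\label{easy}
We have $I_\alpha(\mu;\Q)\le H_\alpha(\mu;\Q)$.
\end{observation}

\begin{proof}
If $P_i\subset Q_{y_i}$ and $\nu=\sum_iq_i\delta_{y_i}$, then $Z_\nu\ge q_i$ on $P_i$. It remains to apply (\ref{campbell}).
\end{proof}

A convex body is a compact convex set with nonempty interior, and $\Q_K:=\{y+K\}_{y\in\R^n}$. We write $|\cdot|$ both for the Euclidean norm and for volume.

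\section{Upper estimate of the classical entropy}

To reverse Observation \ref{easy} we have to replace a sum of weights by their maximum. We do it for kernels more general than indicators of sets, since these are needed in Section \ref{appl}. For a jointly measurable $w:\X\times\X\to[0,1]$ we write
$$
Z_\nu(x):=\int w(x,y)\,\nu(dy).
$$

\begin{definition}
Let $\Lambda\ge0$. The kernel $w$ is \emph{$\Lambda$-regular} if $w(y,y)=1$ for all $y$ and there is a Markov kernel $\kappa$ on $\X$ such that, for all $x,x',y,y'$,
\begin{equation}\label{reg}
\int w(x,u)\,\kappa(y,du)\ge e^{-\Lambda}\big[w(x,y')\,w(x',y')\,w(x',y)\big]^{1/4}.
\end{equation}
\end{definition}

\begin{prop}\label{poisson}
Let $w$ be $\Lambda$-regular and let $\nu$ be a probability measure with $Z_\nu>0$ everywhere. Then there are random points $y_i\in\X$ and random weights $q_i>0$, $i\ge1$, such that
$$
\E\sum_iq_i\le4\Lambda+8
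$$
and, for each $x$, almost surely
\begin{equation}\label{maxsum}
\max_i\,q_i\,w(x,y_i)\ge\frac{Z_\nu(x)}{\xi_x},\qquad \xi_x:=2(1+2E_x)^2,
\end{equation}
where $E_x$ is an exponential random variable with mean one, jointly measurable in $x$ and the randomness.
\end{prop}

\begin{proof}
We first regularize $\nu$. The probability measure
$$
\nu^*:=\sum_{j\ge0}2^{-j-1}\nu\kappa^j
$$
satisfies $\nu^*\ge\nu/2$ and $\nu^*\kappa\le2\nu^*$. Let $Z:=Z_{\nu^*}$. Integrating (\ref{reg}) with respect to $\nu^*(dy)$, we get
\begin{equation}\label{harnack}
2e^\Lambda Z(x)\ge\big[w(x,y')w(x',y')\big]^{1/4}\int w(x',y)^{1/4}\,\nu^*(dy).
\end{equation}
Put $\delta:=(4e^\Lambda)^{-4/3}$. The choice $x'=y'=x$ gives
$$
\int_{\{w(x,\cdot)<\delta\}}w(x,y)\,\nu^*(dy)\le\delta^{3/4}\cdot2e^\Lambda Z(x)=\tfrac12Z(x).
$$
Hence
\begin{equation}\label{half}
Z'(x):=\int_{\{w(x,\cdot)\ge\delta\}}w(x,y)\,\nu^*(dy)\ge\tfrac12Z(x).
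\end{equation}
Next, the integral in (\ref{harnack}) is at least $Z(x')$, and $2e^\Lambda\delta^{-1/4}\le\delta^{-1}$. Taking for $(x,x',y')$ the triples $(x,y,y)$ and $(y,x,y)$, we obtain
\begin{equation}\label{ratio}
\delta\le\frac{Z(x)}{Z(y)}\le\delta^{-1}\qquad\mbox{whenever } w(x,y)\ge\delta.
\end{equation}

Now let $(y_i,s_i)_{i\ge1}$ be a Poisson process on $\X\times(0,\infty)$ with intensity $\nu^*(dy)\,s^{-2}ds$. In other words, the $y_i$ are independent with law $\nu^*$, and the $1/s_i$ are the arrival times of an independent Poisson process of rate one. We define
$$
\psi(u):=\min\{u^2/\delta,\ u,\ \delta^{-2}\},\qquad q_i:=Z(y_i)\,\psi\big(s_i/Z(y_i)\big).
$$
Then
$$
\E\sum_iq_i=\int_0^\infty\frac{\psi(u)}{u^2}\,du=2+3\log\frac1\delta\le4\Lambda+8.
$$

Fix $x$, and let $M$ be the largest of the numbers $s_iw(x,y_i)$ with $w(x,y_i)\ge\delta$. We have $\Pr(M\le t)=\exp(-Z'(x)/t)$ for $t>0$, so $E_x:=Z'(x)/M$ is exponential with mean one. For the maximizing index $i$ write $s_i/Z(y_i)=\tau u$, where
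$$
\tau:=\frac{M}{Z(x)},\qquad u:=\frac{Z(x)}{Z(y_i)\,w(x,y_i)}.
$$
By (\ref{half}), $\tau\ge1/(2E_x)$. By (\ref{ratio}), $u\in[\delta,\delta^{-2}]$, and so $\psi(u)=u$. The function $\psi(t)$ is nondecreasing and $\psi(t)/t^2$ is nonincreasing, whence $\psi(\tau u)\ge\min\{1,\tau^2\}\,u$. Consequently
$$
q_i\,w(x,y_i)\ge\min\{1,\tau^2\}\,Z(x)\ge\frac{Z_\nu(x)}{2(1+2E_x)^2}. \qedhere
$$
\end{proof}

Convexity gives regularity with $\Lambda$ proportional to the dimension.

\begin{definition}\label{convdist}
A \emph{convex distortion} is a lower semicontinuous convex function $\rho:\R^n\to[0,\infty]$ with $\rho(0)=0$ and $0<\int e^{-\rho}<\infty$.
\end{definition}

This class is closed under multiplication by positive numbers. It contains all finite nonnegative convex functions which vanish at $0$ and tend to infinity at infinity. For a convex body $K\ni0$, it also contains the function equal to $0$ on $K$ and to $\infty$ elsewhere.

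\begin{prop}\label{convreg}
If $\rho$ is a convex distortion on $\R^n$, then $w(x,y)=e^{-\rho(x-y)}$ is $10n$-regular.
\end{prop}

\begin{proof}
Let $B:=\{\rho\le n\}$. By convexity $\{\rho\le t\}\subset(t/n)B$ for $t\ge n$, so
$$
\int e^{-\rho}=\int_0^\infty e^{-t}\,|\{\rho\le t\}|\,dt\le\Big(1+\frac{n!}{n^n}\Big)|B|\le2|B|.
$$
Thus $g(u):=e^{-\rho(u/4)}$ satisfies $\int g\le2\cdot4^n|B|$. Since $(u+v)/4=\frac14u+\frac34(v/3)$, we also have
\begin{equation}\label{shift}
g(u+v)\ge e^{-3n/4}e^{-\rho(u)/4}\qquad\mbox{for } v\in3B.
\end{equation}

Let $U_1,U_2,U_3$ be independent with density $g/\int g$, and let $\kappa(y,\cdot)$ be the law of $y+U_1-U_2+U_3$. Put $u_1=x-y'$, $u_2=x'-y'$ and $u_3=x'-y$, so that $x-y=u_1-u_2+u_3$. After the substitution $U_j=u_j+v_j$, the left side of (\ref{reg}) becomes
$$
\Big(\int g\Big)^{-3}\iiint e^{-\rho(v_2-v_1-v_3)}\prod_{j=1}^3g(u_j+v_j)\,dv_1\,dv_2\,dv_3 .
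$$
We restrict the integral to the set where $v_1$, $v_3$ and $v_2-v_1-v_3$ belong to $B$. This set has volume $|B|^3$, and on it every $v_j$ lies in $3B$. By (\ref{shift}), the expression is at least
$$
(2\cdot4^n)^{-3}e^{-13n/4}\prod_{j=1}^3e^{-\rho(u_j)/4}\ge e^{-10n}\prod_{j=1}^3e^{-\rho(u_j)/4}. \qedhere
$$
\end{proof}

We can now pass from weights to partitions.

\begin{prop}\label{upper}
Let $\Q=\{Q_y\}_{y\in\X}$ be a cover which has a countable subcover, and suppose that $w(x,y)=\1_{Q_y}(x)$ is $\Lambda$-regular. Then for every $\mu$
$$
H_\alpha(\mu;\Q)\le I_\alpha(\mu;\Q)+\log(4\Lambda+8)+C_\alpha,
$$
and one can take $C_1=\log18$.
\end{prop}

\begin{proof}
Take $\nu$ with $\langle-\log Z_\nu\rangle_{\mu,r}<\infty$. We may assume that $Z_\nu>0$ everywhere, since mixing $\nu$ with a measure which charges every index of the countable subcover can be done at an arbitrarily small cost.

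Let $(y_i,q_i)$ be given by Proposition \ref{poisson} and put $S:=\sum_iq_i$. By Fubini's theorem, almost surely $S<\infty$ and (\ref{maxsum}) holds for $\mu$-almost all $x$. Assigning each such $x$ to the first index which attains the maximum, we get a partition finer than $\Q$. Formula (\ref{campbell}) with the weights $q_i/S$ gives
\begin{align*}
H_\alpha(\mu;\Q)&\le\log S+\langle-\log Z_\nu+\log\xi\rangle_{\mu,r}\\
&=\log S+\langle-\log Z_\nu\rangle_{\mu,r}+\langle\log\xi\rangle_{\mu',r},
\end{align*}
where $\mu'$ is the probability measure proportional to $Z_\nu^{-r}\mu$.

We take expectations and use Jensen's inequality. The first term contributes at most $\log(4\Lambda+8)$. For $r=0$ the last one contributes at most $\log2+2\log3=\log18$. In general, with $r':=\max\{r,1\}$, it contributes at most $\frac1{r'}\log\E\xi_x^{r'}$, which is finite and depends only on $\alpha$.
\end{proof}

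\begin{example}\label{doubling}
Let $\Q$ consist of all closed balls of radius $\e$ in $\X$. Suppose that every ball of radius $4\e$ can be covered by $N\ge3$ of them. Fix a dense sequence in $\X$, and for each of its terms fix such a covering of the $4\e$-ball around it. Given $y$, take the first term within distance $\e$ from $y$, and let $\kappa(y,\cdot)$ be uniform on the corresponding $N$ centers. The right side of (\ref{reg}) vanishes unless $x$ is within $3\e$ from $y$, so (\ref{reg}) holds with $\Lambda=\log N$. Hence
$$
H_\alpha(\mu;\Q)\le I_\alpha(\mu;\Q)+\log\log N+C_\alpha .
$$
\end{example}

\section{Sharpness for every convex body}

The Shannon entropy of a cover for a mixture of $N$ sources exceeds the average of their entropies by at most $\log N$ (\'Smieja and Tabor 2012). We first describe a situation in which the classical entropy pays this price and the informational entropy does not.

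\begin{prop}\label{mixture}
Let $p_1,\ldots,p_N>0$ satisfy $p_{k+1}\le p_k/2$, and let $A\ge1$. Suppose that probability measures $\mu_1,\ldots,\mu_N$ and $\nu$ satisfy, for every $k$,
\begin{itemize}
\item $\mu_k(Q)\le p_k$ for all $Q\in\Q$,
\item $Z_\nu\ge p_k/A$ almost everywhere with respect to $\mu_k$.
\end{itemize}
Let $\mu:=\sum_ka_k\mu_k$, where $a_k:=p_k^r/\Sigma$ and $\Sigma:=\sum_kp_k^r$. Then $I_\alpha(\mu;\Q)<\infty$ and
$$
H_\alpha(\mu;\Q)\ge I_\alpha(\mu;\Q)+\log N-\log A-C_\alpha .
$$
\end{prop}

\begin{proof}
Let $\P\prec\Q$ be a partition. We put $b_k:=a_kp_k=p_k^{1/\alpha}/\Sigma$ and $t_k(P):=\mu_k(P)/p_k$. Then
\begin{equation}\label{tk}
t_k(P)\in[0,1],\qquad\mu(P)=\sum_kb_kt_k(P),\qquad\sum_{P\in\P}t_k(P)=\frac1{p_k}.
\end{equation}

Suppose that $\alpha\ne1$. The $b_k$ decrease at least geometrically. So for every nonempty set $J$ of indices, both $(\sum_{k\in J}b_k)^\alpha$ and $\sum_{k\in J}b_k^\alpha$ are comparable with $\max_{k\in J}b_k^\alpha$, up to factors depending only on $\alpha$. It follows that
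\begin{align*}
\Big(\sum_kb_kt_k\Big)^\alpha&\ge c_\alpha\sum_kb_k^\alpha t_k\qquad\mbox{if }\alpha<1,\\
\Big(\sum_kb_kt_k\Big)^\alpha&\le C_\alpha\sum_kb_k^\alpha t_k\qquad\mbox{if }\alpha>1,
\end{align*}
at the vertices of the cube $[0,1]^N$. By concavity in the first case and convexity in the second, these inequalities hold on the whole cube. Summing over $P$ with the help of (\ref{tk}), we get in both cases
$$
h_\alpha(\mu;\P)\ge\frac1{1-\alpha}\log\frac{N}{\Sigma^\alpha}-C_\alpha .
$$
On the other hand, the second assumption gives
$$
I_\alpha(\mu;\Q)\le\log A+\frac1r\log\sum_ka_kp_k^{-r}=\log A+\frac\alpha{1-\alpha}\log\frac N\Sigma .
$$
The difference of the main terms is $\log N$.

Now let $\alpha=1$, so that $b_k=p_k/N$. If we normalize $(b_k)_{k\in J}$ to a probability vector, its $j$-th largest entry is at most $2^{1-j}$. By the Gibbs inequality with the weights $2^{-j}$, its entropy is at most $\sum_jj2^{1-j}\log2<3$. This means that
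$$
-\Big(\sum_kb_kt_k\Big)\log\Big(\sum_kb_kt_k\Big)\ge\sum_kb_kt_k\Big(\log\frac1{b_k}-3\Big)
$$
at the vertices of the cube, and by concavity on the whole cube. Summing over $P$, we obtain
$$
h_1(\mu;\P)\ge\log N-3+\frac1N\sum_k\log\frac1{p_k},
$$
whereas $I_1(\mu;\Q)\le\log A+\frac1N\sum_k\log\frac1{p_k}$.
\end{proof}

\begin{example}
Let $K=[-1,1]^n$. Take $\nu$ uniform on $\{-1,1\}^n$ and $\mu_k$ uniform on $\{-2,2\}^k\times\{0\}^{n-k}$. Then the assumptions hold for $\Q_K$ with $N=n$, $p_k=2^{-k}$ and $A=1$.
\end{example}

A general body has no such product structure. We will take $\nu$ uniform on a large piece of a subspace, so that $Z_\nu$ measures the volumes of parallel sections of $K$. For this we need a family of parallel sections whose volumes vary on an exponential scale. We derive its existence from the following result, whose proof builds on a bound of Guan (2024).

\medskip
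\noindent\textbf{Slicing Theorem (Klartag and Lehec 2025).} \emph{There is an absolute constant $C$ such that if $X$ is uniformly distributed on a convex body $K\subset\R^n$, then}
$$
\big(\det\mathrm{Cov}(X)\big)^{1/(2n)}\le C\,|K|^{1/n}.
$$

We also use the relation between negative moments and densities of random marginals, familiar from the work of Paouris (2012).

\begin{prop}\label{marginal}
There are absolute constants $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $X$ is uniform on a convex body in $\R^n$, then there is a linear surjection $G:\R^n\to\R^m$, $1\le m<n$, such that the density $f_G$ of $GX$ satisfies
$$
\int f_G^2\le e^{-c_0n}\,\|f_G\|_\infty .
$$
\end{prop}

\begin{proof}
After an affine change of variables, $X$ has mean zero and its covariance is $1/n$ times the identity. By the Slicing Theorem, the density of $X$ is at most $(C\sqrt n)^n$. A ball of radius $t$ has volume at most $(Ct/\sqrt n)^n$, so for an absolute constant $C_0$
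$$
\Pr(|X-z|\le t)\le(C_0t)^n\qquad\mbox{for all } z\in\R^n,\ t>0 .
$$
Let
$$
u(s):=\sup_z\big(\E|X-z|^{-s}\big)^{1/s}.
$$
Integration of the preceding bound gives $\E|X-z|^{-s}\le C_0^s\,n/(n-s)$ for $0<s<n$. Since $\E|X|^2=1$, Jensen's inequality gives $u(s)\ge1$. Thus $1\le u(s)\le2C_0$ for $1\le s\le n/2$.

Start from the largest power of two not exceeding $n/2$ and halve it repeatedly. The value of $u$ can drop by a factor greater than $1.05$ only a bounded number of times. For large $n$ we therefore find an integer $m$ with
\begin{equation}\label{flat}
cn\le m\le n/4,\qquad u(2m)\le1.05\,u(m).
\end{equation}

Let $X_0,X_1,X_2$ be independent copies of $X$, and put
$$
d_1=|X_0-X_1|,\quad d_2=|X_0-X_2|,\quad d_3=|X_1-X_2|,\quad d_4=\Big|X_0-\frac{X_1+X_2}2\Big| .
$$
We claim that
\begin{equation}\label{triangle}
\min_jd_j^2\le\sqrt{2/3}\;d_1d_2 .
\end{equation}
We may assume that $t:=d_2/d_1\ge1$. If $t^2\ge3/2$, then $d_1^2$ already satisfies the bound. Otherwise the parallelogram identity $d_3^2+4d_4^2=2d_1^2+2d_2^2$ gives
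$$
\min\{d_3^2,d_4^2\}\le\tfrac25\big(t+t^{-1}\big)d_1d_2\le\sqrt{2/3}\;d_1d_2,
$$
which proves the claim.

Each $d_j$ is the distance from a copy of $X$ to a point independent of that copy, so $\E d_j^{-2m}\le u(2m)^{2m}$. Given $X_0$, the variables $d_1,d_2$ are independent and have the same law. By Jensen's inequality and (\ref{triangle}),
$$
\big(\E d_1^{-m}\big)^2\le\E(d_1d_2)^{-m}\le4\,(2/3)^{m/2}\,u(2m)^{2m}.
$$
As $1.05\cdot(2/3)^{1/4}<0.95$, we conclude from (\ref{flat}) that
\begin{equation}\label{energy}
\E|X_0-X_1|^{-m}\le2\cdot0.95^m\,u(m)^m .
\end{equation}

Finally, let $G$ be an $m\times n$ matrix with independent standard Gaussian entries. It is almost surely surjective. If $\varphi_\e$ is the centered Gaussian density on $\R^m$ with covariance $\e$ times the identity, then
$$
\E_G\,\varphi_\e(Gx)=\big(2\pi(\e+|x|^2)\big)^{-m/2}.
$$
For a fixed surjective $G$ we have $\E\varphi_\e(GX-Gz)\le\|f_G\|_\infty$, and $\E\varphi_\e(GX_0-GX_1)\to\int f_G^2$ as $\e\to0$. Monotone convergence and Fatou's lemma give, respectively,
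$$
\E_G\|f_G\|_\infty\ge(2\pi)^{-m/2}u(m)^m,\qquad\E_G\int f_G^2\le(2\pi)^{-m/2}\,\E|X_0-X_1|^{-m}.
$$
By (\ref{energy}), some surjective $G$ satisfies $\int f_G^2\le2\cdot0.95^m\|f_G\|_\infty$. Since $m\ge cn$, the proposition follows.
\end{proof}

\begin{prop}\label{layers}
There are absolute constants $\e>0$, $A$ and $n_1$ such that for every $n\ge n_1$ and every convex body $K\subset\R^n$, the assumptions of Proposition \ref{mixture} can be satisfied for $\Q_K$ with $N=\lfloor\e n\rfloor$, by measures $\mu_k$ which are uniform on convex bodies.
\end{prop}

\begin{proof}
Take $G$ from Proposition \ref{marginal} and put $d=n-m$. The assertion is invariant under linear isomorphisms, so we may assume that $\R^n=\R^d\times\R^m$ and that $G$ is the second projection. Let
$$
v(z):=|\{x\in\R^d:(x,z)\in K\}|\qquad\mbox{for } z\in\R^m .
$$
The function $v$ is upper semicontinuous, and by the Brunn--Minkowski inequality $v^{1/d}$ is concave on $GK$. In particular $v$ is log-concave, and its maximum equals its essential supremum. Rescaling $\R^d$, we assume that $\max v=1$. Then $v=f_G/\|f_G\|_\infty$, so
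\begin{equation}\label{nonflat}
\int v\ge e^{c_0n}\int v^2 .
\end{equation}

Let $L_s:=\{v\ge e^{-s}\}$ and $V(s):=|L_s|$. For $s>0$ the set $L_s$ is a convex body. Again by the Brunn--Minkowski inequality, $V^{1/m}$ is concave on $[0,\infty)$. Hence $\log V$ is concave, and $V(\lambda s)\le\lambda^mV(s)$ for $\lambda\ge1$. We put $\e:=c_0/5$ and claim that for large $n$
\begin{equation}\label{growth}
V(k+1)\ge e^{1+\e}\,V(k)\qquad\mbox{for } k=1,\ldots,N .
\end{equation}
Suppose that this fails for some $k$. By monotonicity and log-concavity, $V(s)\le V(k+1)e^{(1+\e)s}$ for all $s\ge0$. With $\lambda=1+2\e$ we get
$$
\int v=\int_0^\infty e^{-s}V(s)\,ds\le\lambda^{m+1}\int_0^\infty e^{-\lambda s}V(s)\,ds\le\frac{e^{2\e n}}{\e}\,V(k+1).
$$
At the same time $\int v^2\ge e^{-2\e n-2}V(k+1)$. Together with (\ref{nonflat}) this gives $e^{\e n}\le e^2/\e$, which is false for large $n$. Thus (\ref{growth}) holds.

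For $1\le k\le N$ we have $v\le e^{-k}+\sum_{j=1}^ke^{1-j}\1_{L_j}$. By (\ref{growth}), for every $z_0\in\R^m$,
\begin{equation}\label{overlap}
\int_{L_k}v(z-z_0)\,dz\le e^{-k}V(k)+\sum_{j=1}^ke^{1-j}V(j)\le A_0\,e^{-k}V(k),
\end{equation}
where $A_0:=1+e/(1-e^{-\e})$.

Choose $R_0$ with $K\subset[-R_0,R_0]^n$, and then $R$ so large that $(R+2R_0)^d\le2R^d$. Let $\mu_k$ be uniform on $[0,R]^d\times L_k$, let $\nu$ be uniform on $[-R_0,R+R_0]^d\times\{0\}$, and put
$$
p_k:=A_0\,e^{-k}R^{-d}.
$$
By Fubini's theorem and (\ref{overlap}), $\mu_k(y+K)\le p_k$ for every $y\in\R^n$. For $(x,z)\in[0,R]^d\times L_k$ we have
$$
Z_\nu(x,z)=\frac{v(z)}{(R+2R_0)^d}\ge\frac{p_k}{2A_0}.
$$
So we can take $A=2A_0$.
\end{proof}

The two estimates together give our main result.

\begin{theo}\label{main}
For every $\alpha\in(0,\infty)$ there is a constant $C_\alpha$ such that the following holds for every $n\ge1$ and every convex body $K\subset\R^n$.
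\begin{enumerate}
\item Every Borel probability measure $\mu$ on $\R^n$ satisfies
$$
I_\alpha(\mu;\Q_K)\le H_\alpha(\mu;\Q_K)\le I_\alpha(\mu;\Q_K)+\log n+C_\alpha .
$$
For $\alpha=1$ the constant in this inequality can be replaced by $7$.
\item There is a probability measure $\mu$ with a bounded, compactly supported density, for which both entropies are finite and
$$
H_\alpha(\mu;\Q_K)\ge I_\alpha(\mu;\Q_K)+\log n-C_\alpha .
$$
\end{enumerate}
\end{theo}

\begin{proof}
We may assume that $0\in K$. The first part follows from Observation \ref{easy} and Propositions \ref{convreg} and \ref{upper}. For $\alpha=1$ we note that
$$
\log(40n+8)+\log18\le\log n+\log864<\log n+7.
$$
For large $n$ the second part follows from Propositions \ref{mixture} and \ref{layers}. The entropies are finite because finitely many translates of $K$ cover the support. For the remaining values of $n$ we enlarge $C_\alpha$ and use Observation \ref{easy}.
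\end{proof}

The theorem can be read as a statement about partitions alone. By the next corollary, it determines how much can be saved per sample by coding many independent samples jointly. For $\alpha=1$ the identification of the limit goes back to Posner and Rodemich (1971).

\begin{cor}
For every convex body $K\subset\R^n$, every $\mu$ and every $k\ge1$,
$$
I_\alpha(\mu;\Q_K)\le\frac1kH_\alpha(\mu^{\otimes k};\Q_{K^k})\le I_\alpha(\mu;\Q_K)+\frac{\log(kn)+C_\alpha}{k}.
$$
\end{cor}

\begin{proof}
By Theorem \ref{main} it suffices to check that $I_\alpha$ is additive for product measures and products of bodies $K_1\times K_2$. Product measures $\nu$ give subadditivity. An arbitrary $\nu$ satisfies
$$
Z_\nu(x_1,x_2)=Z_{\nu_1}(x_1)\,Z_{\nu_{x_1}}(x_2),
$$
where $\nu_1$ is its first marginal and $\nu_{x_1}$ is the law of $y_2$ conditioned on $x_1\in y_1+K_1$ (chosen arbitrarily if this event is null). Taking the mean first in $x_2$ and then in $x_1$ gives superadditivity.
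\end{proof}

For a cover which contains only selected sets, low dimension does not bound the gap.

\begin{example}
For $t\in\{1,\ldots,2^N\}$ let $Q_t$ be the half-plane $\{(u,v):t^2-ut+v\le0\}$. If $a\le b$, then the point $(a+b,ab)$ belongs to $Q_t$ exactly when $a\le t\le b$. Split $\{1,\ldots,2^N\}$ into $2^k$ consecutive blocks $\{a,\ldots,b\}$ of equal length, and let $\mu_k$ be uniform on the corresponding points. With $\nu$ uniform, Proposition \ref{mixture} applies with $p_k=2^{-k}$ and $A=1$. So the gap is at least $\log N-C_\alpha$ for a finite planar set covered by half-planes. On a finite set, the half-planes can be replaced by large discs.
\end{example}

\section{Application to quantization with mean distortion}\label{appl}

We now bound the error on average rather than at each point. Let $\rho$ be a convex distortion and let $X$ have law $\mu$ on $\R^n$. A quantizer is a Borel map $T:\R^n\to\R^n$ with countable range. We write $H(T)$ for the Shannon entropy of $T(X)$, and $\Delta(T):=\E\rho(X-T(X))$. The rate-distortion function is
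$$
R(D):=\inf\{I(X;Y):\E\rho(X-Y)\le D\}.
$$
Every quantizer with $\Delta(T)\le D$ has $H(T)\ge R(D)$. We start with a Lagrangian form of the reverse estimate.

\begin{prop}\label{lagr}
Let $\lambda>0$ and $w(x,y)=e^{-\lambda\rho(x-y)}$. For every probability measure $\nu$ there is a quantizer $T$ with
$$
H(T)+\lambda\Delta(T)\le-\int\log Z_\nu\,d\mu+\log n+7 .
$$
\end{prop}

\begin{proof}
We may assume that the right side is finite. Let $\nu'$ be the mixture of $\nu$ and a standard Gaussian measure with weights $0.9$ and $0.1$. Then $Z_{\nu'}$ is positive and at least $0.9\,Z_\nu$. By Proposition \ref{convreg} we can apply Proposition \ref{poisson} to $\nu'$ with $\Lambda=10n$. Let $T(x)=y_i$ for the first index $i$ which attains the maximum in (\ref{maxsum}). The Gibbs inequality with the weights $q_i/S$, where $S=\sum_iq_i$, gives almost surely
$$
H(T)+\lambda\Delta(T)\le\log S-\int\log Z_{\nu'}\,d\mu+\int\log\xi_x\,\mu(dx).
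$$
The expectation of the right side is at most $-\int\log Z_\nu\,d\mu+\log(864n/0.9)$, and $\log960<7$.
\end{proof}

The next theorem needs neither time sharing nor a random seed.

\begin{theo}\label{quant}
Let $\rho$ be a convex distortion and $\mu$ a Borel probability measure on $\R^n$. For every $D>0$ with $R(D)<\infty$ there is a quantizer $T$ such that
$$
\Delta(T)\le D\qquad\mbox{and}\qquad H(T)\le R(D)+\log n+9 .
$$
\end{theo}

\begin{proof}
Choose $Y$ with $\E\rho(X-Y)\le D$ and $I(X;Y)\le R(D)+\frac14$. Let $\nu$ be its law, and put $B:=I(X;Y)+\log n+7$. The Gibbs variational inequality, applied to the conditional laws of $Y$, gives for every $\lambda>0$
\begin{equation}\label{gibbs}
-\int\log\Big(\int e^{-\lambda\rho(x-y)}\nu(dy)\Big)\mu(dx)\le I(X;Y)+\lambda D .
\end{equation}
By Proposition \ref{lagr}, for every $\lambda>0$ some quantizer satisfies
\begin{equation}\label{lagr2}
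H(T)+\lambda\Delta(T)\le B+\lambda D .
\end{equation}

Next, (\ref{reg}) with $x'=y'=x$ shows that $Z_{\nu\kappa}(x)\ge e^{-10n}\int w(x,y)^{1/4}\nu(dy)$. We apply Proposition \ref{lagr} to $\nu\kappa$, and (\ref{gibbs}) with $\lambda/4$. This gives a quantizer with
$$
H(T)+\lambda\Delta(T)\le B+10n+\lambda D/4.
$$
For large $\lambda$ it has finite entropy and distortion smaller than $D$.

Consider the convex hull of all finite pairs $(\Delta(T),H(T))$. Let $F(D')$ be the infimum of the second coordinate over those of its points whose first coordinate is at most $D'$. The function $F$ is convex and nonincreasing, and we have just seen that it is finite near $D$. So there is $\lambda\ge0$ such that
$$
F(D)+\lambda D\le H(T)+\lambda\Delta(T)
$$
for all finite pairs. By (\ref{lagr2}) we get $F(D)\le B$; when $\lambda=0$, we let the parameter in (\ref{lagr2}) tend to zero. Every point of a planar convex polygon lies on or above one of its edges. Hence there are quantizers $T_0,T_1$ with finite entropy and distortion, and $\theta\in[0,1]$, such that
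$$
(1-\theta)\Delta(T_0)+\theta\Delta(T_1)\le D,\qquad(1-\theta)H(T_0)+\theta H(T_1)\le B+\tfrac14 .
$$

It remains to replace this division of the measure by a division of the space. For $j=0,1$ the functions
$$
d_j(x):=\rho(x-T_j(x)),\qquad l_j(x):=-\log\mu\{x':T_j(x')=T_j(x)\}
$$
are nonnegative and integrable. Consider the set of $\phi\in L^\infty(\mu)$ with $0\le\phi\le1$ and
$$
\int(\phi-\theta)(d_1-d_0)\,d\mu=\int(\phi-\theta)(l_1-l_0)\,d\mu=0 .
$$
It is nonempty, convex and weak$^*$ compact, so it has an extreme point $\phi$. The set $\{0<\phi<1\}$ does not contain three disjoint sets of positive measure. Otherwise we could shrink them so that $\phi$ is bounded away from $0$ and $1$ on them, and perturb $\phi$ in both directions by a combination of their indicators which preserves the two equations. Thus, up to a null set, $\{0<\phi<1\}$ consists of at most two points.

We put $T(x)=x$ at these points, and $T=T_j$ on $\{\phi=j\}$. Then
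$$
\Delta(T)\le\int\big((1-\phi)d_0+\phi d_1\big)\,d\mu\le D.
$$
Give the weight $\frac14$ to each exceptional point, and the weight $\frac14\mu\{T_j=y\}$ to the set $\{\phi=j,\ T_j=y\}$. By the Gibbs inequality,
$$
H(T)\le\log4+\int\big((1-\phi)l_0+\phi l_1\big)\,d\mu\le\log4+B+\tfrac14<R(D)+\log n+9 . \qedhere
$$
\end{proof}

We show that the term $\log n$ is necessary for the usual distortions, including the squared error. The source is again a mixture. Its likelihood ratios obey a weak type bound which is $n$ times better than Markov's inequality. Bounds of this kind underlie the examples of Braverman and Garg (2014) and Li and El Gamal (2018) for the simulation of a given channel. Here the bound has to hold for every possible reproduction point in $\R^n$. We will use a classical estimate.

\medskip
\noindent\textbf{Nonuniform Berry--Esseen Theorem (Bikelis 1966).} \emph{Let $\zeta_1,\ldots,\zeta_\ell$ be independent centered random variables with finite third moments and $\sigma^2=\sum_j\E\zeta_j^2>0$. If $\Phi$ is the standard normal distribution function, then for all $t\in\R$}
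$$
\Big|\Pr\Big(\sum_j\zeta_j\le\sigma t\Big)-\Phi(t)\Big|\le\frac{C\sum_j\E|\zeta_j|^3}{\sigma^3(1+|t|)^3}.
$$

\begin{theo}\label{quantsharp}
Let $1\le p<\infty$ and $\rho(x)=\sum_{j=1}^n|x_j|^p$. For every $n\ge1$ there are a probability measure $\mu$ on $\R^n$ and $D>0$ with $R(D)<\infty$, such that every quantizer with $\Delta(T)\le D$ satisfies
$$
H(T)\ge R(D)+\log n-C_p .
$$
\end{theo}

\begin{proof}
All constants in this proof may depend on $p$, but not on $n$.

\emph{Two sources on the line.} Let $w(u):=e^{-|u|^p}$ for $u\in\R$. For a large number $b$, to be fixed shortly, let $\mathcal M$ be the set of points where
$$
\omega(y):=w(y-b)+w(y+b)
$$
attains its maximum. This set is compact and symmetric. If $y\in\mathcal M$ and $y\ge0$, then $\omega(y)\ge\omega(b)\ge1$, so $w(y-b)\ge1-w(y+b)$. For large $b$ this implies first that $|y-b|\le1$, and then that
$$
|y-b|\le\eta:=\big(2w(2b-1)\big)^{1/p}.
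$$
Since $2^p/p>3/2$, for large $b$ we have $w(2b-1)\le\eta\le\exp(-\frac32b^p)$.

Fix a positive $a\in\mathcal M$ and put
$$
z(x):=\tfrac12\big(w(x-a)+w(x+a)\big),\qquad i(x,y):=\log\frac{w(x-y)}{z(x)}.
$$
Let $\pi_0$ be uniform on $\{-b,b\}$, and let $\pi_1$ have the density $z/\int w$. For $y\in\R$ we write
$$
e^{i(\cdot,y)}\pi_1=\pi_1^y,\qquad e^{i(\cdot,y)}\pi_0=\beta(y)\,\pi_0^y,\qquad\beta(y):=\frac{\omega(y)}{\omega(a)}\le1 .
$$
Here $\pi_1^y$ is the probability measure with density $w(\cdot-y)/\int w$, and $\pi_0^y$ gives the probabilities $w(y\mp b)/\omega(y)$ to the points $\pm b$.

We claim that if $b$ is large enough, then
\begin{equation}\label{drift}
\int i(x,y)\,\pi_0^y(dx)>\int i(x,y)\,\pi_1^y(dx)\qquad\mbox{for } y\in\mathcal M .
\end{equation}
By symmetry it suffices to consider $y>0$. We have
$$
i(x,y)=\log2-f(x)+\big(|x-a|^p-|x-y|^p\big),\qquad f(x):=\log\Big(1+\frac{w(x+a)}{w(x-a)}\Big).
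$$
As $|y-a|\le2\eta$, the difference of powers has mean $O(b^p\eta)$ under both measures. Moreover $f(b)=O(\eta)$, $f(-b)=O(b^p)$ and $\pi_0^y\{-b\}\le\eta$, so $\int f\,d\pi_0^y=O(b^p\eta)$. On the other hand $f\ge0$ everywhere and $f\ge\log2$ on $[-1,0]$, so $\int f\,d\pi_1^y\ge c\,w(b+2)$. Since $b^p\eta=o(w(b+2))$ as $b\to\infty$, inequality (\ref{drift}) follows. From now on $b$ is fixed.

For $y\in\mathcal M$ the continuous function $i(\cdot,y)$ takes different values at $b$ and $-b$, so it has positive variance under $\pi_0^y$ and $\pi_1^y$. Its moments depend continuously on $y$. Hence there is a compact neighborhood $\Omega$ of $\mathcal M$ such that for $y\in\Omega$:
\begin{itemize}
\item the left side of (\ref{drift}) exceeds the right side by at least $c$,
\item under both measures $i(\cdot,y)$ has variance at least $c$ and third absolute moment at most $C$.
\end{itemize}
Outside $\Omega$ we have $\beta\le\beta_0$ for some $\beta_0<1$.

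\emph{The mixture.} On $\R^n$ we define
$$
\mu_k:=\pi_1^{\otimes k}\otimes\pi_0^{\otimes(n-k)},\qquad\mu:=\frac1n\sum_{k=1}^n\mu_k .
$$
Let $\nu$ be uniform on $\{-a,a\}^n$, and put
$$
Z(x):=\int e^{-\rho(x-y)}\nu(dy)=\prod_jz(x_j),
$$
$$
\imath(x,y):=-\rho(x-y)-\log Z(x)=\sum_ji(x_j,y_j).
$$
We will show that for all $y\in\R^n$ and $t\in\R$
\begin{equation}\label{green}
\sum_{k=1}^n\int_{\{t<\imath(\cdot,y)\le t+1\}}e^{\imath(x,y)}\,\mu_k(dx)\le C .
\end{equation}

Fix $y$. Let $U_j$ and $V_j$, $1\le j\le n$, be independent random variables distributed as $i(\cdot,y_j)$ under $\pi_1^{y_j}$ and $\pi_0^{y_j}$, respectively. Put
$$
S_k:=\sum_{j\le k}U_j+\sum_{j>k}V_j,\qquad s(k):=\#\{j>k:y_j\notin\Omega\}.
$$
The $k$-th term of (\ref{green}) equals
$$
\Pr(t<S_k\le t+1)\prod_{j>k}\beta(y_j)\le\beta_0^{s(k)}\,\Pr(t<S_k\le t+1).
$$
Since $\sum_s\beta_0^s<\infty$, it is enough to bound by a constant the sum of these probabilities over the indices $k$ with a given value of $s(k)$.

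Such indices form an interval $\{k_0,\ldots,k_0+\ell\}$, and $y_j\in\Omega$ for $k_0<j\le k_0+\ell$. We may assume that $\ell\ge1$. Condition on the variables $U_j,V_j$ with $j$ outside this range. Then each $S_k$ under consideration is a common constant plus a sum of $\ell$ independent variables, whose variances and third moments are bounded as listed above. The conditional means $M_k$ satisfy $M_{k-1}-M_k\ge c$. By the nonuniform Berry--Esseen theorem, the conditional probability of $\{t<S_k\le t+1\}$ is at most
$$
\frac C{\sqrt\ell}\Big(1+\frac{|t-M_k|}{\sqrt\ell}\Big)^{-3}.
$$
As the $M_k$ are $c$-separated, the sum of these numbers is bounded. This proves (\ref{green}).

\emph{The entropy of a quantizer.} Applying (\ref{green}) with $t,t+1,t+2,\ldots$, we get the weak type bound
\begin{equation}\label{weak}
\mu\{x:\imath(x,y)>t\}\le\frac{C'}{n}\,e^{-t}\qquad\mbox{for all } y\in\R^n,\ t\in\R .
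\end{equation}
Let $T$ be a quantizer with finite entropy and distortion, and let $P=T^{-1}(y)$ have positive measure. By (\ref{weak}), conditionally on $X\in P$ the variable
$$
\imath(X,y)-\log\frac{C'}{n\,\mu(P)}
$$
exceeds $t$ with probability at most $e^{-t}$. Its conditional mean is therefore at most one. Averaging over the sets $P$, we obtain
\begin{equation}\label{lowerlagr}
H(T)+\Delta(T)\ge-\E\log Z(X)+\log n-C .
\end{equation}

Finally, let $Y$ have the conditional law $e^{\imath(X,y)}\nu(dy)$ given $X$, and put $D:=\E\rho(X-Y)\in(0,\infty)$. Then
$$
R(D)\le I(X;Y)\le\E\,\imath(X,Y)=-D-\E\log Z(X)<\infty .
$$
Together with (\ref{lowerlagr}) this completes the proof.
\end{proof}

Inequality (\ref{lowerlagr}) is preserved by averaging. The same source therefore loses $\log n-C_p$ even if the quantizer is chosen at random, independently of $X$, and only its average entropy and distortion are counted. This covers time sharing and dithering.

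\section{Conclusion}

For the cover of $\R^n$ by all translates of a convex body, the informational entropy determines the classical one with an error of at most $\log n+O(1)$. For every body there is a mixture of measures for which the error is that large. This holds for the Shannon entropy and for the R\'enyi entropy of each fixed order in $(0,\infty)$. Under mean distortion the upper estimate holds for every convex distortion, while we proved the matching lower estimate only for $\sum_j|x_j-y_j|^p$. We do not know whether it holds for every convex distortion, and we have not determined the optimal additive constants.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}

\item Bikelis, A. (1966), `Estimates of the remainder term in the central limit theorem', \emph{Litovsk. Mat. Sb.} \textbf{6}, 323--346.

\item Braverman, M. and Garg, A. (2014), `Public vs private coin in bounded-round information', \emph{Proc. ICALP 2014}, 502--513.

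\item Campbell, L. L. (1965), `A coding theorem and R\'enyi's entropy', \emph{Information and Control} \textbf{8}, 423--429.

\item Fan, Y. (2026), `Exact redundancy under average and almost-sure distortion constraints', arXiv:2611.19729.

\item Gray, R. M. and Neuhoff, D. L. (1998), `Quantization', \emph{IEEE Trans. Inform. Theory} \textbf{44}, 2325--2383.

\item Guan, Q. (2024), `A note on Bourgain's slicing problem', arXiv:2412.09075.

\item Klartag, B. and Lehec, J. (2025), `Affirmative resolution of Bourgain's slicing problem using Guan's bound', \emph{Geom. Funct. Anal.} \textbf{35}, 1147--1168.

\item Kolmogorov, A. N. (1956), `On the Shannon theory of information transmission in the case of continuous signals', \emph{IRE Trans. Inform. Theory} \textbf{2}, 102--108.

\item Kostina, V. (2026), `Single-shot lossy compression: mutual information bounds', arXiv:2602.07280.

\item Li, C. T. and El Gamal, A. (2018), `Strong functional representation lemma and applications to coding theorems', \emph{IEEE Trans. Inform. Theory} \textbf{64}, 6967--6978.

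\item Paouris, G. (2012), `Small ball probability estimates for log-concave measures', \emph{Trans. Amer. Math. Soc.} \textbf{364}, 287--308.

\item Posner, E. C. and Rodemich, E. R. (1969), `Differential entropy and tiling', \emph{J. Statist. Phys.} \textbf{1}, 57--69.

\item Posner, E. C. and Rodemich, E. R. (1971), `Epsilon entropy and data compression', \emph{Ann. Math. Statist.} \textbf{42}, 2079--2125.

\item Rubio de Francia, J. L. (1984), `Factorization theory and $A_p$ weights', \emph{Amer. J. Math.} \textbf{106}, 533--547.

\item \'Smieja, M. (2013), `Weighted approach to general entropy function', arXiv preprint, May 2013.

\item \'Smieja, M. and Tabor, J. (2012), `Entropy of the mixture of sources and entropy dimension', \emph{IEEE Trans. Inform. Theory} \textbf{58}, 2719--2728.

\item Sriramu, S. M. and Wagner, A. B. (2024), `Optimal redundancy in exact channel synthesis', \emph{Proc. IEEE Int. Symp. Inform. Theory 2024}.

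\item Zamir, R. and Feder, M. (1992), `On universal quantization by randomized uniform/lattice quantizers', \emph{IEEE Trans. Inform. Theory} \textbf{38}, 428--436.

\item Zhang, Z., Yang, E.-H. and Wei, V. K. (1997), `The redundancy of source coding with a fidelity criterion. Part one: Known statistics', \emph{IEEE Trans. Inform. Theory} \textbf{43}, 71--91.

\item Ziv, J. (1985), `On universal quantization', \emph{IEEE Trans. Inform. Theory} \textbf{31}, 344--347.

\end{list}

\end{document}
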